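# THE EVALUATION COST OF REGULARIZED CERTIFICATES IN HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Sturm and Zhang obtained finite duality certificates for conic convex programs by repeatedly enlarging the cone, and warned that these certificates may be hard to check. This paper estimates the cost of checking them when the cone is defined by a hyperbolic polynomial of degree $d$ that is accessible only through its values. After $k$ regularization steps, the cone is defined by the leading coefficient of that polynomial along a curve of degree $2^k-1$. Given the regularizing directions and their ranks, one value of the new polynomial therefore costs at most $d(2^k-1)+1$ evaluations. A certificate can be checked with $O(d^22^k)$ evaluations. Conversely, for $d\ge 6k-3$, both tasks can require $(d-6k+4)(2^k-1)$ evaluations. The same lower bound holds for every proof of infeasibility of an explicit program in $\Re^{k+2}$, so Ramana's polynomial size duality has no counterpart in this model. For polynomials given by arithmetic circuits, regularization preserves polynomial size if and only if taking lexicographic leading coefficients of arbitrary polynomials does.

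**KEY WORDS:** Hyperbolic programming, duality, regularization, weak infeasibility, oracle complexity.

**AMS subject classification:** 90C25, 90C46, 68Q17.

## 1 Introduction

A hyperbolic program is a conic convex program whose cone is the hyperbolicity cone $\mathcal K$ of a polynomial $p$. Linear and semidefinite programs arise when $p$ is a product of coordinates or a determinant. We write such a program as

$$\inf\{c^{\mathrm T}x \mid x\in (b+\mathcal A)\cap\mathcal K\}, \tag{P}$$

with $\mathcal A$ a linear subspace of $\Re^n$, $c\in\mathcal A$ and $b\in\mathcal A^\perp$, and denote it by $\mathrm{CP}(b,c,\mathcal A,\mathcal K)$. Its dual is

$$\inf\{b^{\mathrm T}s \mid s\in (c+\mathcal A^\perp)\cap\mathcal K^*\}. \tag{D}$$

The attraction of this class is that a routine for evaluating $p$ is enough to work with it. Membership in $\mathcal K$ is decided by $\deg p+1$ values, and $-\log p$ is a self-concordant barrier; see Güler [8] and Renegar [23].

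Without a constraint qualification, infeasibility and optimality need not have ordinary dual certificates. Borwein and Wolkowicz [3] overcame this by passing to a face of the cone. Luo, Sturm and Zhang [16] introduced the dual procedure, in which an operator $\Gamma$ enlarges $\mathcal K$ step by step; see also Waki and Muramatsu [25]. They pointed out that the resulting certificates, although finite, lie in a cone for which no membership test is at hand.

In semidefinite programming this difficulty disappears. As shown in [16], the enlarged cones have short semidefinite descriptions, and one recovers the exact dual of Ramana [22]. Hu [12] recently gave an exact dual of polynomial size within second order cone programming. Pataki [20] and Liu and Pataki [15] constructed exact duals for much wider classes of cones. These duals involve auxiliary cones, so the cost of checking a certificate has to be settled separately for each class.

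We ask what a regularized certificate costs, measured in evaluations of $p$. The answer is that each application of $\Gamma$ essentially doubles the worst case cost. The upper bound rests on the fact that hyperbolic polynomials of any degree obey the same quadratic perturbation law as determinants. The lower bound applies to all certificates that are verified by evaluating $p$, whether or not they come from regularization. To our knowledge, neither bound was known.

Section 2 collects definitions and quoted results. Section 3 describes the regularized cones, and Section 4 derives the upper bounds. Section 5 constructs a large family of hyperbolic polynomials with common regularizing directions, from which the lower bounds follow in Section 6. Section 7 treats arithmetic circuits, and Section 8 concludes.

**Notation.** The closure and relative interior of a set $\mathcal S$ are $\operatorname{cl}\mathcal S$ and $\operatorname{rel}\mathcal S$. The dual cone of $\mathcal K$ is $\mathcal K^*$. We write $I_m$ for the identity matrix of order $m$, and $\mathrm i$ for the imaginary unit. For $\alpha\in\mathbb Z^k$ we put $t^\alpha=\prod_i t_i^{\alpha_i}$. Monomials are compared lexicographically, starting with the exponent of $t_1$. The function $\operatorname{arccot}$ takes values in $(0,\pi)$. All arithmetic is exact and real.

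## 2 Terminology and preliminaries

A real form $p$ of degree $d$ on $\Re^n$ is *hyperbolic* in the direction $e$ if $p(e)>0$ and, for every $y\in\Re^n$,

$$p(y+\lambda e)=p(e)\prod_{l=1}^d(\lambda+\lambda_l(y)) \tag{1}$$

with real *eigenvalues* $\lambda_1(y)\le\dots\le\lambda_d(y)$. These are continuous and positively homogeneous in $y$. The *rank* of $y$ is its number of nonzero eigenvalues.

The *hyperbolicity cone* $\mathcal K(p)$ consists of the vectors without negative eigenvalues. It is closed and convex [6]. A vector $y$ lies in it exactly when (1), as a polynomial in $\lambda$, has nonnegative coefficients. A positive constant counts as hyperbolic, with cone $\Re^n$.

Program (P) is *strongly feasible* if $b+\mathcal A$ meets $\operatorname{rel}\mathcal K$. It is *weakly infeasible* if $b+\mathcal A$ and $\mathcal K$ are disjoint but at distance zero.

For a closed convex cone $\mathcal K$ and a subspace $\mathcal T$, the operator of [16] is

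$$\Gamma_{\mathcal T}\mathcal K=\operatorname{cl}\big(\mathcal K+\operatorname{span}(\mathcal T\cap\mathcal K)\big).$$

Its iterates $\Gamma^k_{\mathcal T}\mathcal K$ reach a final cone $\Gamma^\infty_{\mathcal T}\mathcal K$ after at most $\dim\mathcal T$ steps. With $\mathcal T=\mathcal A\cap\operatorname{Ker}c^{\mathrm T}$, Corollary 8 of [16] states that

$$\text{(D) is infeasible}\iff c^{\mathrm T}y<0\ \text{ for some } y\in\mathcal A\cap\Gamma^\infty_{\mathcal T}\mathcal K. \tag{2}$$

We also use the theorem of Helton and Vinnikov [11], in the form given by Lewis, Parrilo and Ramana [14]. If $p$ is hyperbolic of degree $d$ and $x,y\in\Re^n$, then there are real symmetric matrices $X,Y$ of order $d$ such that

$$p(\lambda e+\tau x+\sigma y)=p(e)\det(\lambda I+\tau X+\sigma Y)\quad\text{for all }\lambda,\tau,\sigma. \tag{3}$$

To measure cost, fix $n$, $d$, $e$ and the data $b,c,\mathcal A$. We say that a finite set $\mathcal Y\subset\Re^n$ *proves* a statement about $p$ if the statement holds for every form of degree $d$ that is hyperbolic in the direction $e$ and agrees with $p$ on $\mathcal Y$.

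Consider any sound verification procedure that learns about $p$ only by evaluating it. Whenever it accepts a certificate, its evaluation points prove the certified statement. Lower bounds on $|\mathcal Y|$ thus hold regardless of the form of the certificate and of the other computations performed.

## 3 Regularization of hyperbolic programs

We begin with a single step. Part 1 of the next lemma is the classical localization of a hyperbolic polynomial; see Atiyah, Bott and Gårding [1]. Part 2 is a quadratic residual bound, familiar for matrices [17]. The use of (3) to transfer matrix inequalities follows Gurvits [9].

**Lemma 1** *Let $x\in\mathcal K(p)$ have rank $r$.*

1. *The polynomial $p(y+\tau x)$ has degree $r$ in $\tau$. Its leading coefficient $p_x(y)$ is hyperbolic in the direction $e$, of degree $d-r$, and*
$$p_x(e)=p(e)\prod_{l>d-r}\lambda_l(x),\qquad \mathcal K(p_x)=\operatorname{cl}(\mathcal K(p)+\Re x).$$

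2. *Suppose that $r\ge1$. Let $\gamma$ be the least positive eigenvalue of $x$, let $\rho=\max_l|\lambda_l(y)|$, and let $\lambda^x_l$ denote the eigenvalues for $p_x$. If $\tau>0$ and $\tau\gamma\ge4\rho$, then*
$$0\le\lambda_l^x(y)-\lambda_l(y+\tau x)\le\frac{2\rho^2}{\tau\gamma}\quad\text{for } l\le d-r, \tag{4}$$
$$|\lambda_l(y+\tau x)-\tau\lambda_l(x)|\le\rho\quad\text{for all } l. \tag{5}$$

**Proof:** Apply (3). After an orthogonal change of basis, $X=\operatorname{diag}(0,\Lambda)$, where $\Lambda$ is diagonal and carries the $r$ positive eigenvalues of $x$. Partition $Y$ in the same way. The determinant of $\lambda I+\tau X+Y$ has degree at most $r$ in $\tau$, and the coefficient of $\tau^r$ gives

$$p_x(y+\lambda e)=p(e)\det\Lambda\,\det(\lambda I+Y_{11}).$$

Taking $y=0$ yields the formula for $p_x(e)$. It follows that $p_x$ is hyperbolic, and that the $\lambda_l^x(y)$ are the eigenvalues of $Y_{11}$.

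The spectral norm of $Y$ is $\rho$. Hence (5) is Weyl's inequality, and the left inequality in (4) is Cauchy's interlacing theorem. Since $\|Y_{12}\|\le\rho$, we also have

$$Y+\tau X\succeq\operatorname{diag}\Big(Y_{11}-\frac{2\rho^2}{\tau\gamma}I,\ \ Y_{22}+\tau\Lambda-\frac{\tau\gamma}{2}I\Big).$$

The eigenvalues of the first block are at most $\rho$. Those of the second block are at least $\tau\gamma/2-\rho\ge\rho$. The first block therefore supplies the $d-r$ smallest eigenvalues, which proves the right inequality in (4).

It remains to identify the cone. As $Y\succeq0$ implies $Y_{11}\succeq0$, the closed cone $\mathcal K(p_x)$ contains $\mathcal K(p)$. It is invariant under translation along $x$, because $p_x$ is. This gives one inclusion. Conversely, let $y\in\mathcal K(p_x)$ and $\epsilon>0$. If $r\ge1$, then (4) and (5) give $y+\epsilon e+\tau x\in\mathcal K(p)$ for large $\tau$. If $r=0$, then $p_x=p$. In either case $y\in\operatorname{cl}(\mathcal K(p)+\Re x)$. □

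We call $x^{(1)},\dots,x^{(k)}$ a *chain* for $p$ if the recursion

$$p_0=p,\qquad x^{(j)}\in\mathcal K(p_{j-1}),\qquad p_j=(p_{j-1})_{x^{(j)}}$$

can be carried out for $j=1,\dots,k$. The *ranks* $r_j$ of the chain are the ranks of $x^{(j)}$ with respect to $p_{j-1}$. We write $d_j=\deg p_j$ and $\mathcal K_j=\mathcal K(p_j)$, and denote the eigenvalues for $p_j$ by $\lambda_l^{(j)}$. By Lemma 1,

$$\mathcal K_j=\operatorname{cl}\big(\mathcal K(p)+\operatorname{span}\{x^{(1)},\dots,x^{(j)}\}\big). \tag{6}$$

**Theorem 1** *Let $\mathcal T$ be a subspace, and choose $x^{(j)}\in\operatorname{rel}(\mathcal T\cap\mathcal K_{j-1})$ for $j=1,2,\dots$. Then $\Gamma^j_{\mathcal T}\mathcal K(p)=\mathcal K_j$ for all $j$. The final cone is reached after at most $\min\{d,\dim\mathcal T\}$ steps.*

**Proof:** If $x$ lies in the relative interior of a convex cone $\mathcal C$, then $\operatorname{span}\mathcal C=\mathcal C+\Re x$. Hence

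$$\Gamma_{\mathcal T}\mathcal K_{j-1}=\operatorname{cl}(\mathcal K_{j-1}+\Re x^{(j)})=\mathcal K_j.$$

A step that changes the cone has $r_j\ge1$, and so lowers the degree. □

For the determinant, Theorem 1 reduces to Theorem 9 and relation (31) of [16].

The polynomial $p_k$ is defined by $k$ nested limits. We now replace them by a single limit, with exponents that do not depend on $d$. Put

$$\omega_j=2^{k+1-j}-1,\qquad x(\tau)=\sum_{j=1}^k\tau^{\omega_j}x^{(j)},\qquad D=\sum_{j=1}^k r_j\omega_j.$$

Then $\omega_{k+1}=0$, $\omega_j=2\omega_{j+1}+1$, and $D\le d(2^k-1)$.

**Theorem 2** *For every chain and every $y\in\Re^n$, the polynomial $p(y+x(\tau))$ has degree at most $D$ in $\tau$, and the coefficient of $\tau^D$ is $p_k(y)$. Moreover, as $\tau\to\infty$,*

$$\lambda_l(y+x(\tau))=\lambda^{(k)}_l(y)+O(1/\tau)\quad\text{for } l\le d_k. \tag{7}$$

**Proof:** Let $y_j=y+\sum_{i>j}\tau^{\omega_i}x^{(i)}$. Then $y_{j-1}=y_j+\tau^{\omega_j}x^{(j)}$ and $\|y_j\|=O(\tau^{\omega_{j+1}})$. Apply Lemma 1 to $p_{j-1}$, $x^{(j)}$ and $y_j$, with $\tau^{\omega_j}$ in the role of $\tau$. Since $2\omega_{j+1}-\omega_j=-1$, we obtain

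$$\lambda^{(j-1)}_l(y_{j-1})=\begin{cases}\lambda_l^{(j)}(y_j)+O(1/\tau), & l\le d_j,\\[2pt] \tau^{\omega_j}\big(\lambda_l^{(j-1)}(x^{(j)})+O(1/\tau)\big), & d_j<l\le d_{j-1}.\end{cases}$$

If $r_j=0$, the first line holds without error and the second is void.

Repeated use of the first line gives $\lambda_l(y_0)=\lambda_l^{(j)}(y_j)+O(1/\tau)$ for all $j$ and all $l\le d_j$. The case $j=k$ is (7). Together with the second line, it also gives

$$\lambda_l(y_0)=\tau^{\omega_j}\big(\lambda_l^{(j-1)}(x^{(j)})+O(1/\tau)\big)\quad\text{for } d_j<l\le d_{j-1}.$$

Multiply all $d$ eigenvalues of $y_0$, and use the formula for $p_x(e)$ in Lemma 1 at each step. The result is

$$p(y+x(\tau))=\tau^D\big(p_k(y)+O(1/\tau)\big).$$

The left side is a polynomial in $\tau$, so the theorem follows. □

**Example 1** *Let $p(t,w)=\prod_{j=1}^k(t_jw-t_{j+1}^2)$, where $t_{k+1}=0$. This polynomial is hyperbolic in the direction $t=(1,\dots,1)$, $w=2$. The unit vectors of $t_1,\dots,t_k$ form a chain, and $p_k=w^k$. Substitute $t_j=\tau^{a_j}$ with positive integers $a_j$. The leading coefficient in $\tau$ equals $w^k$ only if $a_j\ge2a_{j+1}+1$ for all $j<k$. Thus the $\omega_j$ are the smallest integer exponents for which Theorem 2 can hold.*

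In semidefinite programming, the same doubling of exponents underlies the error bound of Sturm [24].

## 4 Checking regularized certificates

Interpolation turns Theorem 2 into a finite computation. This way of removing a limit is standard in algebraic complexity; see Bini [2].

**Theorem 3** *Let $p$ be hyperbolic of degree $d\ge1$, and let $\mathcal K=\mathcal K(p)$.*

1. *Given a chain of length $k$ and its ranks, $p_k(y)$ can be computed from at most $d(2^k-1)+1$ values of $p$.*

2. *Given arbitrary vectors $x^{(1)},\dots,x^{(k)},y$, fewer than $d(d+1)2^{k+1}$ values of $p$ decide whether the $x^{(j)}$ form a chain with $y\in\mathcal K_k$.*

3. *Suppose that (D) is infeasible and that $\Gamma_{\mathcal T}^k\mathcal K=\Gamma_{\mathcal T}^\infty\mathcal K$ for $\mathcal T=\mathcal A\cap\operatorname{Ker}c^{\mathrm T}$. Then fewer than $d(d+1)2^{k+1}$ points prove that (D) is infeasible.*

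**Proof:** For part 1, interpolate $p(y+x(\tau))$ at $D+1$ values of $\tau$.

For part 2, put $x^{(k+1)}=y$, and suppose that the first $j$ vectors have been found to form a chain. Consider

$$p\Big(x^{(j+1)}+\lambda e+\sum_{i\le j}\tau^{2^{j+1-i}-1}x^{(i)}\Big).$$

This polynomial in $(\lambda,\tau)$ is determined by a grid of $(d+1)(d(2^j-1)+1)\le d(d+1)2^j$ points. By Theorem 2, its leading coefficient in $\tau$ is the nonzero polynomial $p_j(x^{(j+1)}+\lambda e)$. The signs of the coefficients of the latter decide whether $x^{(j+1)}\in\mathcal K_j$. Summing over $j=0,\dots,k$ gives the bound.

For part 3, take the chain of Theorem 1 and a vector $y$ as in (2), and run the test of part 2. Any hyperbolic $\tilde p$ of degree $d$ with the same values passes the test as well. Hence $y\in\operatorname{cl}(\mathcal K(\tilde p)+\mathcal T)$, by (6). A dual feasible solution $s$ for $\mathcal K(\tilde p)$ would be orthogonal to $\mathcal T$, and therefore nonnegative on this cone. This contradicts $s^{\mathrm T}y=c^{\mathrm T}y<0$. □

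**Remark 1** *Inexact certificates, in the sense of Section 9 of [16], are much cheaper. In part 3, scale $y$ so that $c^{\mathrm T}y=-1$. By the proof of Theorem 2, there is a constant $C>0$ such that $y+x(\tau)+(C/\tau)e\in\mathcal K$ for large $\tau$. This inclusion is checked with $d+1$ evaluations, and it shows that every dual feasible $s$ satisfies $e^{\mathrm T}s\ge\tau/C$. Thus $d+1$ evaluations exclude all solutions below any prescribed size.*

## 5 A family of hyperbolic polynomials

For a lower bound we need many hyperbolic polynomials that share a long chain. Nuij [19] showed that polynomials with simple eigenvalues can be perturbed freely, but long chains require multiple eigenvalues. Raghavendra, Ryder, Srivastava and Weitz [21] used a large family of perturbations to bound the size of spectrahedral representations. The family below is designed to preserve a chain.

Fix integers $k,N\ge1$ and $L,\nu_1,\dots,\nu_k\ge0$. The variables are

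$$y=(t,z,w,v)\in\Re^k\times\Re^L\times\Re\times\Re.$$

With $t_{k+1}=0$, define

$$B_j=\begin{bmatrix}t_j&t_{j+1}\\ t_{j+1}&w\end{bmatrix},\qquad M_j=\operatorname{diag}(\underbrace{B_j,\dots,B_j}_{N},\ wI_N,\ t_jI_{\nu_j}),$$

$$M(y)=\operatorname{diag}(M_1,\dots,M_k,\ z_1I_N,\dots,z_LI_N).$$

Put $r_j=N+\nu_j$ and $m=2Nk$. The order of $M$ is $d=\sum_jr_j+m+NL$. Let $e$ be the point with all $t_j=1$, all $z_j=1$, $w=2$ and $v=0$. Then $M(e)\succ0$.

Write $u_j=t_{j+1}^2/t_j$ for $j<k$. A monomial is *admissible* if it has the form

$$t^{r-h}\,u_1^{a_1}\cdots u_{k-1}^{a_{k-1}}\,z^\sigma,\qquad 0\le h_j\le\nu_j,\quad 0\le a_j\le N,\quad 0\le\sigma_j\le N, \tag{8}$$

with integer exponents. A polynomial $q(t,z)$ is *admissible* if it is a linear combination of admissible monomials, with coefficients whose absolute values sum to less than 1. We put $\hat q(y)=v^dq(t/v,z/v)$.

**Lemma 2** *Let $q$ be admissible. Then $\hat q$ is a form of degree $d$ that is divisible by $v$. No monomial in $t$ that occurs in $\hat q$ is larger than $t^r$. Moreover,*

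$$|\hat q(y)|<|\det(M(y)+\mathrm ivI)|\quad\text{whenever } v\ne0. \tag{9}$$

**Proof:** Setting $a_k=0$, we can write (8) as

$$z^\sigma\prod_{j=1}^k t_j^{N-a_j}\,(t_{j+1}^2)^{a_j}\,t_j^{\nu_j-h_j}. \tag{10}$$

All exponents are nonnegative, and the degree is at most $\sum_jr_j+N(k-1)+NL<d$. This gives the first claim. The second holds because $u_j$ and $t_j^{-1}$ are lexicographically smaller than 1.

By homogeneity, it suffices to prove (9) for $v=1$. We have

$$|\det(B_j+\mathrm iI)|^2=1+\operatorname{tr}B_j^2+(\det B_j)^2\ge t_j^2+(\det B_j)^2.$$

Since $t_{j+1}^2=t_jw-\det B_j$, the Cauchy–Schwarz inequality yields

$$\max\{|t_j|,\ t_{j+1}^2\}\le|\det(B_j+\mathrm iI)|\,|w+\mathrm i|.$$

Also $|t_j|^{\nu_j-h_j}\le|t_j+\mathrm i|^{\nu_j}$ and $|z_j|^{\sigma_j}\le|z_j+\mathrm i|^N$. Hence (10) is at most $|\det(M+\mathrm iI)|$ in absolute value. This determinant is nonzero, and (9) follows. □

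For admissible $q$, define the real form

$$p^q(y)=\operatorname{Re}\det(M(y)+\mathrm ivI)+\hat q(y).$$

For $v\neq0$, let

$$\theta(y)=\sum_{l=1}^d\operatorname{arccot}(\mu_l/|v|),$$

where the $\mu_l$ are the eigenvalues of $M(y)$. This angle, and the first term of $p^q$, come from special Lagrangian geometry [10]. Inequality (9) is akin to Gårding's condition on lower order terms [5]. The next proof is an argument of Hermite–Biehler type.

**Lemma 3** *If $q$ is admissible, then $p^q$ is hyperbolic in the direction $e$. A point $y$ with $v=0$ lies in $\mathcal K(p^q)$ if and only if $M(y)\succeq0$. A point $y$ with $v\ne0$ lies in $\mathcal K(p^q)$ if and only if*

$$\theta(y)<\pi\quad\text{and}\quad p^q(y)\ge0.$$

**Proof:** The coordinate $v$ is constant on the line $y+\lambda e$. If $v=0$, then $p^q(y+\lambda e)=\det(M(y)+\lambda M(e))$. This settles the case $v=0$, and shows that $p^q(e)>0$.

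Let $v\ne0$. At every point of the line,

$$p^q=|\det(M+\mathrm ivI)|\cos\theta+\hat q.$$

Since $M(e)\succ0$, the function $\theta(y+\lambda e)$ decreases strictly and continuously from $d\pi$ to $0$. Let $\eta_1>\dots>\eta_{d-1}$ be the values of $\lambda$ at which it equals $\pi,\dots,(d-1)\pi$.

By (9), the sign of $p^q(y+\eta_je)$ is $(-1)^j$. The polynomial $p^q(y+\lambda e)$ has degree $d$ and a positive leading coefficient. It therefore has exactly one root in each of the $d$ open intervals cut out by the $\eta_j$, and so $p^q$ is hyperbolic.

The point $y$ lies in the cone exactly when the largest root is nonpositive. That root is the only one in $(\eta_1,\infty)$. It is nonpositive exactly when $\eta_1<0$ and $p^q(y)\ge0$, and $\eta_1<0$ means that $\theta(y)<\pi$. □

From now on, $\mathcal T$ is the subspace $\{z=0,\ w=v=0\}$, and $x^{(j)}$ is the unit vector of the coordinate $t_j$.

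**Lemma 4** *For every admissible $q$, the vectors $x^{(1)},\dots,x^{(k)}$ form a chain for $p^q$, with ranks $r_1,\dots,r_k$. Furthermore, $\Gamma_{\mathcal T}^j\mathcal K(p^q)=\mathcal K(p^q_j)$ for $j\le k$, and*

$$p^q_k=\operatorname{Re}\Big[(w+\mathrm iv)^m\prod_{j=1}^L(z_j+\mathrm iv)^N\Big]+v^{m+NL}q_r(z/v), \tag{11}$$

*where $q_r(z)$ is the coefficient of $t^r$ in $q$.*

**Proof:** Let $M^{[j]}$ be obtained from $M$ by replacing each of $M_1,\dots,M_j$ with $wI_{2N}$. Let $\hat q_j$ be the coefficient of $t_1^{r_1}\cdots t_j^{r_j}$ in $\hat q$. We show by induction that

$$p^q_j=\operatorname{Re}\det(M^{[j]}+\mathrm ivI)+\hat q_j. \tag{12}$$

This is clear for $j=0$. Suppose that it holds for some $j<k$.

On the hyperplane $v=0$, which contains $e$, we have $p_j^q=\det M^{[j]}$. Hence $\mathcal T\cap\mathcal K(p_j^q)$ is defined within $\mathcal T$ by $M^{[j]}\succeq0$. As $w=0$ there, this condition reads

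$$t_{j+1}\ge0,\qquad t_{j+2}=\dots=t_k=0.$$

The vector $x^{(j+1)}$ lies in the relative interior of this set, as required in Theorem 1.

Localizing at $x^{(j+1)}$ means taking the leading coefficient in $t_{j+1}$. In $M^{[j]}$, this variable occurs only in the block $M_{j+1}$. The determinant of $M_{j+1}+\mathrm ivI$ has degree $r_{j+1}$ in it, with leading coefficient $(w+\mathrm iv)^{2N}$. By Lemma 2, the degree of $\hat q_j$ in $t_{j+1}$ is at most $r_{j+1}$.

The coefficient of $t_{j+1}^{r_{j+1}}$ in (12) is thus the right side of (12) for $j+1$. It is nonzero, because it is positive at $e$. This completes the induction, and $j=k$ gives (11). □

## 6 Lower bounds

In this section $L=0$, so that $y=(t,w,v)\in\Re^{k+2}$. Put

$$\kappa=\cot\frac{\pi}{2m},\qquad \bar y=(0,\kappa,1).$$

For $\mathcal K=\mathcal K(p^q)$, we consider three programs:

- (P$_1$) is $\inf\{w\mid (t,w,1)\in\mathcal K\}$;
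- (P$_2$) is $\mathrm{CP}(\bar y,0,\mathcal T,\mathcal K)$;
- (D$_3$) is the dual of $\mathrm{CP}(0,-\bar y,\mathcal T+\Re\bar y,\mathcal K)$.

All three are sensitive to one coefficient of $q$.

**Lemma 5** *Let $q$ be admissible, and let $\epsilon$ be its coefficient of $t^r$.*

1. *We have $p_k^q(\bar y)=\epsilon$. Moreover, $\bar y\in\Gamma_{\mathcal T}^\infty\mathcal K$ if and only if $\epsilon\ge0$.*
2. *(P$_1$) is strongly feasible. Its optimal value is $\kappa$ if and only if $\epsilon=0$.*
3. *(P$_2$) is weakly infeasible if $q=0$, and strongly feasible if $\epsilon>0$.*
4. *(D$_3$) is infeasible if and only if $\epsilon\ge0$.*

**Proof:** By (11), $p_k^q=\operatorname{Re}(w+\mathrm iv)^m+\epsilon v^m$, with $m$ even. The smallest eigenvalue of $y$ for this polynomial is $(w-\kappa_\epsilon|v|)/2$, where $\kappa_\epsilon$ is the largest root of

$$(w^2+1)^{m/2}\cos(m\operatorname{arccot}w)+\epsilon.$$

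The first term vanishes at $\kappa$, is positive beyond $\kappa$, and tends to infinity. Hence $\kappa-\kappa_\epsilon$ has the sign of $\epsilon$. Since $\dim\mathcal T=k$, Lemma 4 gives

$$\Gamma_{\mathcal T}^\infty\mathcal K=\{y\mid w\ge\kappa_\epsilon|v|\}.$$

This proves part 1, and part 4 follows from (2).

Every feasible point of (P$_1$) has $w\ge\kappa_\epsilon$. Conversely, if $w>\kappa_\epsilon$, then (7) shows that $(0,w,1)+x(\tau)$ is an interior point of $\mathcal K$ for large $\tau$. This proves part 2 and the second half of part 3.

Finally, let $q=0$. By Lemma 3, a point with $v=1$ lies in $\mathcal K$ exactly when $\theta\le\pi/2$. For $y\in\bar y+\mathcal T$, the matrix $M(y)$ has the principal submatrix $\kappa I_m$. By interlacing, its $m$ smallest eigenvalues are at most $\kappa$. They contribute at least $\pi/2$ to $\theta(y)$, and the other $d-m\geq1$ eigenvalues contribute a positive amount. So (P$_2$) is infeasible. The infeasibility is weak, because $\lambda_1(\bar y+x(\tau))\to0$ by (7). □

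We next show that this coefficient can be changed without affecting any small set of values. The exponent vectors in the proof are the numerals of the skew binary number system [18], with an enlarged leading digit.

**Lemma 6** *Let $N=1$ and $\nu=(R,3,\dots,3)$, with $R\ge0$. For any set of fewer than $(R+1)(2^k-1)$ points of $\Re^k$, there is a linear combination $g(t)$ of admissible monomials that vanishes on this set and contains $t^r$ with coefficient 1.*

**Proof:** Let $\mathcal B$ consist of the integer vectors $\beta$ with $0\le\beta_1\le R$ and $\beta_2,\dots,\beta_k\in\{0,1,2\}$, subject to one rule: a digit 2 in a position $j\ge2$ is followed by zeros only. Counting according to the position of that digit, we find

$$|\mathcal B|=(R+1)\Big(2^{k-1}+\sum_{j=2}^k2^{j-2}\Big)=(R+1)(2^k-1).$$

Hence some nonzero polynomial $f=\sum_{\beta\in\mathcal B}f_\beta t^\beta$ vanishes at all the given points. Let $t^\alpha$ be its largest monomial, and normalize $f_\alpha=1$. Since $r=(R+1,4,\dots,4)\ge\alpha$ componentwise,

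$$g=t^{r-\alpha}f$$

is a polynomial multiple of $f$. It vanishes at the given points, and contains $t^r$ with coefficient 1.

It remains to show that $t^{r+\beta-\alpha}$ is admissible whenever $\beta\in\mathcal B$ is smaller than $\alpha$. Let $i$ be the first position in which they differ, so that $\beta_i<\alpha_i$. If $\beta$ vanishes after position $i$, take $h=\alpha-\beta$ and $a=0$ in (8).

Otherwise, let $j>i$ be the last position with $\beta_j\ne0$. Since

$$u_i\cdots u_{j-1}=t_i^{-1}\,t_{i+1}\cdots t_{j-1}\,t_j^2,$$

we have $t^{\beta-\alpha}=t^{-h}u_i\cdots u_{j-1}$, where

$$h_l=\begin{cases}0,& l<i,\\ \alpha_i-\beta_i-1,& l=i,\\ \alpha_l-\beta_l+1,& i<l<j,\\ \alpha_j-\beta_j+2,& l=j,\\ \alpha_l,& l>j.\end{cases}$$

Here $\beta_j\in\{1,2\}$, and the rule defining $\mathcal B$ gives $\beta_l\le1$ for $i<l<j$. Therefore $0\le h\le\nu$, as required. □

Lemmas 5 and 6 together give the main result.

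**Theorem 4** *Let $k\ge1$ and $d\ge6k-3$. Take $N=1$ and $\nu=(d-6k+3,3,\dots,3)$, so that $p=p^0$ is hyperbolic of degree $d$ on $\Re^{k+2}$. The following statements are true:*

1. *$p_k(\bar y)=0$;*
2. *$\bar y\in\Gamma^k_{\mathcal T}\mathcal K(p)$;*
3. *the strongly feasible program (P$_1$) has optimal value $\kappa$;*
4. *(P$_2$) is infeasible;*
5. *(D$_3$) is infeasible.*

*None of them is proved by fewer than*

$$(d-6k+4)(2^k-1)$$

*points. This remains so if the chain and its ranks are known in advance.*

**Proof:** The five statements are the case $q=0$ of Lemma 5.

Let $\mathcal Y$ have fewer points than stated. Apply Lemma 6 to the points $t/v$, for those $(t,w,v)\in\mathcal Y$ with $v\ne0$. For small $|\epsilon|>0$, the polynomial $q=\epsilon g$ is admissible. The form $\hat q$ vanishes on all of $\mathcal Y$, since it is also divisible by $v$.

By Lemmas 3 and 4, $p^q$ is hyperbolic, has the same chain and ranks as $p$, and agrees with $p$ on $\mathcal Y$. By Lemma 5, statements 1, 3 and 4 fail for $p^q$ if $\epsilon>0$, and statements 2 and 5 fail if $\epsilon<0$. □

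For $d=6k-3$, we obtain an infeasible program of dimension and degree $O(k)$ for which every proof of infeasibility needs $2^k-1$ evaluations. The gradient and Hessian of $p$ at a point can be interpolated from polynomially many values. Access to these derivatives, or to those of the barrier, therefore leaves the bound exponential.

One might hope to do better by admitting constraints of the form $s\in\mathcal K^*$ in a certificate. For dual infeasibility, even arbitrarily many such tests do not remove the exponential cost.

**Theorem 5** *Let $k\ge1$ and $R\ge0$. Take $N=2$ and $\nu=(2R,6,\dots,6)$, so that $p=p^0$ has degree $d=2(R+6k-3)$, and let $\mathcal K=\mathcal K(p)$. Let $\mathcal Y\subset\Re^{k+2}$ have fewer than $(R+1)(2^k-1)$ points, and let $\mathcal S\subset\Re^{k+2}$ be any finite set. Then there is a form $\tilde p$ of degree $d$, hyperbolic in the direction $e$ and with cone $\tilde{\mathcal K}$, such that*

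- *$p$ and $\tilde p$ have the same values and gradients on $\mathcal Y$;*
- *$\mathcal Y\cap\tilde{\mathcal K}=\mathcal Y\cap\mathcal K$ and $\mathcal S\cap\tilde{\mathcal K}^*=\mathcal S\cap\mathcal K^*$;*
- *(D$_3$) is infeasible for $\mathcal K$, but feasible for $\tilde{\mathcal K}$.*

**Proof:** Obtain $g$ from $\mathcal Y$ as in the previous proof, using the parameters of Lemma 6. A product of two monomials that are admissible for those parameters is admissible for the present, doubled, parameters. Hence $q=-\epsilon g^2$ is admissible for small $\epsilon>0$, and its coefficient of $t^r$ is $-\epsilon$. Let $\tilde p=p^q$. The third claim follows from Lemma 5.

The difference $p-\tilde p$ is $\epsilon$ times the square of a form that vanishes on $\mathcal Y$. This gives the first claim. By Lemma 3, it also gives $\mathcal Y\cap\tilde{\mathcal K}=\mathcal Y\cap\mathcal K$ and $\tilde{\mathcal K}\subseteq\mathcal K$. In particular, $\mathcal K^*\subseteq\tilde{\mathcal K}^*$.

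Now let $s\in\mathcal S\setminus\mathcal K^*$. There is a point $y$ with positive eigenvalues for $p$, with $v\ne0$, and with $s^{\mathrm T}y<0$. For this point, $\theta(y)<\pi$ and $p(y)>0$. Lemma 3 gives $y\in\tilde{\mathcal K}$ for small $\epsilon$, so that $s\notin\tilde{\mathcal K}^*$. As $\mathcal S$ is finite, one $\epsilon$ serves for all such $s$. □

Table 1 compares Theorems 3 and 4. In its first row, the ratio of the two bounds tends to 1 as $d/k\to\infty$.

| Task, after $k$ regularization steps | Always sufficient | Sometimes necessary |
|---|---|---|
| Compute $p_k(y)$, given the chain and its ranks | $d(2^k-1)+1$ | $(d-6k+4)(2^k-1)$ |
| Check a regularized certificate | $d(d+1)2^{k+1}$ | $(d-6k+4)(2^k-1)$ |
| Prove (D) infeasible by any certificate, if $k$ steps reach the final cone | $d(d+1)2^{k+1}$ | $(d-6k+4)(2^k-1)$ |

Table 1: Numbers of evaluations of a hyperbolic polynomial of degree $d\ge6k-3$

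## 7 Arithmetic circuits

The procedures considered so far have to work for all hyperbolic polynomials of a given degree. We now allow the computation of $p_k$ to be tailored to one polynomial.

An *arithmetic circuit* computes a polynomial from the variables, using real constants and binary gates $+,-,\times$. A *$p$-circuit* may also use gates that apply $p$ to $n$ previously computed quantities. The *size* is the number of gates and constants.

**Theorem 6** *For every $k\ge1$ there is a hyperbolic polynomial $p$ of degree $7k-3$ on $\Re^{2k+2}$, with a chain of length $k$, such that every $p$-circuit for $p_k$ has size at least $2^{k/2}-1$.*

**Proof:** Take $N=1$, $L=k$ and $\nu=(0,3,\dots,3)$ in Section 5. The admissible polynomials form an open subset of the span of the admissible monomials. Suppose that every admissible $q$ has a $p^q$-circuit for $p^q_k$ of size at most $S$, where $S$ is an integer with $(S+1)^2<2^k$.

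Apart from the values $\eta\in\Re^S$ of the constants, there are finitely many circuits of size at most $S$. For each of them, the pairs $(q,\eta)$ for which it computes $p_k^q$ form a semialgebraic set. The projection of one of these sets to the space of $q$ has nonempty interior. A semialgebraic relation admits a semialgebraic selection, and such a selection is $C^1$ outside a set of lower dimension [4]. Hence a single circuit, with constants given by a $C^1$ map $\eta(q)$, works on an open set. Fix $q$ in this set.

Choose $S+1$ distinct points $\zeta\in\{0,1\}^k$, and run the circuit on the inputs $(t,z,w,v)=(0,\zeta,0,1)$. Together, these runs evaluate $p^q$ at no more than $S(S+1)<2^k-1$ points. Let $g$ be given by Lemma 6 for the ratios $t/v$ of those points that have $v\ne0$.

The multilinear polynomials $\phi(z)$ that vanish at all other points of $\{0,1\}^k$ form a space of dimension $S+1$. For each of them, $g\phi$ is a combination of admissible monomials. We can therefore choose $\phi\ne0$ such that the derivative of $\eta$ at $q$ in the direction $g\phi$ is zero.

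Replace $q$ by $q+\epsilon g\phi$, and differentiate each run at $\epsilon=0$. The inputs and constants have derivative zero. By induction, so does every gate. For a gate that applies the polynomial, this follows from the chain rule, since the homogenization of $g\phi$ vanishes at the argument of that gate.

By (11), however, the derivative of the output is $\phi(\zeta)$. This is nonzero for at least one of the chosen points, a contradiction. □

The perturbations used in Theorems 4–6 need not have small circuits themselves. In practice $p$ may be supplied as a circuit, as in the work of Karimi and Tunçel [13]. We show that hyperbolicity then gives no advantage over the general problem of extracting a leading coefficient.

Let $C(f)$ be the least size of an arithmetic circuit for $f$. For a nonzero polynomial $f(\xi_1,\dots,\xi_J,z_1,\dots,z_L)$, let $\operatorname{lc}f\in\Re[z]$ be the coefficient of its lexicographically largest monomial in $\xi$.

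**Theorem 7** *The following statements are equivalent.*

1. *For all hyperbolic $p$ and all chains, $C(p_k)$ is bounded by a fixed polynomial in $C(p)$, $n$ and $\deg p$.*
2. *For all nonzero real polynomials $f$, $C(\operatorname{lc}f)$ is bounded by a fixed polynomial in $C(f)$, $J+L$ and $\deg f$.*

**Proof:** Assume statement 2, and consider any chain for $p$. Members of rank zero can be deleted, so we may suppose that $k\le\deg p$. By Lemma 1, $p_k$ is the lexicographic leading coefficient in $\xi$ of $p(y+\sum_j\xi_jx^{(j)})$. Statement 1 follows.

Conversely, assume statement 1. Let $f$ have degree $\Delta\ge1$, with $J\geq1$ and with largest monomial $\xi^\alpha$. Choose an integer $\delta$ such that $\Delta<2^\delta\le2\Delta$. In Section 5, take $k=J\delta$, $N=\Delta$ and all $\nu_j=3\Delta$, and identify $\xi_j$ with $t_{j\delta}$. For $j<J$, put

$$U_j=\frac{\xi_{j+1}^{2^\delta}}{\xi_j}=\prod_{l=0}^{\delta-1}u_{j\delta+l}^{2^l}.$$

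The exponents in this product are at most $N$, and different $U_j$ involve different factors $u_l$.

Let $\xi^\beta$ occur in $f$, with $\beta\neq\alpha$. Let $i$ be the first position in which $\beta$ and $\alpha$ differ, and write

$$\xi^{\beta-\alpha}=\xi^{-h}\,U_i\cdots U_{J-1}.$$

Then $h_j=0$ for $j<i$, and $0\le h_i\le\Delta$. For $j>i$, the exponent of $\xi_j$ in $U_i\cdots U_{J-1}$ is $2^\delta-1$ or $2^\delta$, so that $0\le h_j\le3\Delta$. It follows that

$$q=\epsilon\,t^r\xi^{-\alpha}f$$

is admissible for small $\epsilon>0$, and that $q_r=\epsilon\operatorname{lc}f$.

The form $p^q$ has $k+L+2$ variables and degree $d=\Delta(6k+L)$. Its determinantal part has a circuit of size $O(d)$, obtained by multiplying the block determinants. The form $\hat q$ is a monomial times the homogenization of $f$. That homogenization has a circuit of size polynomial in $C(f)$ and $\Delta$, obtained by computing the homogeneous components of degree at most $\Delta$ at each gate.

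Statement 1 now gives a circuit of polynomial size for $p_k^q$. In (11), set $v=1$, subtract the first term, and multiply by $1/\epsilon$. The result is $\operatorname{lc}f$. □

**Remark 2** *Lexicographic leading terms are a special case of the Newton degenerations studied by Grochow, Mulmuley and Qiao [7]. We do not know whether the two statements of Theorem 7 are true or false.*

## 8 Conclusion

The regularization of [16] stays within the class of hyperbolicity cones, and its $k$ steps can be performed at once along a curve of degree $2^k-1$. When the polynomial is known only through its values, interpolation along this curve is an asymptotically optimal way to evaluate the regularized polynomial, as $d/k\to\infty$. No other kind of certificate avoids the factor $2^k$ in this model. Thus the polynomial size of Ramana's dual depends on more than hyperbolicity and the ability to evaluate the determinant.

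Two questions remain. For checking a complete certificate, our upper and lower bounds differ by a factor of order $d$ when $d\ge7k$. For polynomials given by small circuits, we have proved only the equivalence in Theorem 7. In particular, our results do not exclude short infeasibility certificates that make use of the internal structure of such a circuit.
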